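\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Alt}{\Theta^c_{z_*}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{Optimal Exploration Needs Only One Argmax Call per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the pure exploration linear bandit problem, a learner takes noisy measurements along arms in $\X\subset\R^d$ to find the best arm in $\Z\subset\R^d$. Li, Jamieson and Jain showed that sampling and argmax oracles can drive the posterior error down as $\exp(-T\tau^*+o(T))$, where $\tau^*$ is the optimal exponent. Their algorithm stores a weight for every arm in $\X$, conditions a Gaussian on a very rare event in each round, and needs a bounded parameter set. We attain the same exponent with one argmax call and $O(d^2)$ arithmetic operations per round, in memory that does not depend on the number of arms. For an unrestricted parameter and fixed $d$, we also determine the $o(T)$ term. With at most $K$ arms it has order $\sqrt T+\min\{T,K\}^{(d-3)/(d-1)}$ in expectation, and no algorithm making one call per round does better in the worst case. On each instance it is $O(\sqrt{T\log\log T})$ almost surely, which is optimal even with unlimited computation. Finally, a stopping rule with the same cost per round has asymptotically optimal sample complexity. It needs $O(\log(1/\delta))$ expected oracle calls in total, compared with at least $1/\delta$ for the known posterior sampling rule.
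\end{abstract}

\section{Introduction}

In each round of the pure exploration linear bandit problem, a learner picks $x\in\X$ and observes $x^\top\theta_*$ plus Gaussian noise. The aim is to identify $z_*=\arg\max_{z\in\Z}z^\top\theta_*$ \cite{soare,fiez}. The arm sets are often too large to list, although linear functions are easy to maximize over them. Thompson Sampling suits this situation, since a round costs one Gaussian draw and one argmax call. Its allocation, however, is not optimal for identification.

Li, Jamieson and Jain \cite{li} asked whether the primitives of Thompson Sampling suffice for optimal exploration. Their main theorem says that, for a compact parameter set $\Theta$, the posterior error of their algorithm PEPS is almost surely $\exp(-T\tau^*+o(T))$ along the horizons $T=2^\ell$. The PSIPS algorithm of Kone, Jourdan and Kaufmann \cite{kone} removes the restarts and adds an asymptotically optimal stopping rule.

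These algorithms still cost much more than Thompson Sampling. Both run exponential weights over $\X$, so they list $\Z$ when $\X=\Z$. Both sample a Gaussian conditioned on a change of best arm. For PEPS, rejection sampling of this event takes $\exp(\tilde\Omega(\sqrt T))$ draws per round late in an epoch. The stopping rule of PSIPS tests at least $1/\delta$ draws before it stops. In the linear setting, both optimality guarantees are asymptotic and need a bounded $\Theta$.

We therefore ask: \emph{can one explore optimally at the actual per-round cost of Thompson Sampling, and how fast can the optimal exponent then be approached?} We show that one can, and we find the rate up to constant factors in every fixed dimension. For $d\le5$, the limit of one call per round does not affect the order of the rate. For $d\ge6$ it adds a second term, which we prove to be necessary.

\subsection{Problem Setting and Notation}

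Let $d\ge2$ and let $\X,\Z\subset\R^d$ be finite, with $|\Z|\ge2$. In round $t$ the learner pulls $x_t\in\X$ and sees $y_t=x_t^\top\theta_*+\xi_t$, where $\theta_*\in\Theta$ and the $\xi_t$ are independent $\mathcal N(0,1)$ variables. The alternative set of an arm $z$ is
\[
\Theta^c_z=\{\theta\in\Theta:\ z'^\top\theta\ge z^\top\theta\text{ for some }z'\in\Z\setminus\{z\}\}.
\]

\begin{assumption}\label{as:arms}
The best arm $z_*$ is unique, $\X$ contains the standard basis $e_1,\dots,e_d$, and $\|x\|\le L$ on $\X$ for a known $L$.
\end{assumption}

\begin{assumption}\label{as:theta}
Either $\Theta=\R^d$, or $\Theta$ is compact and given by a membership oracle. In the compact case, $\theta_*$ lies in the closure of the interior of $\Theta$, and $\Alt$ is nonempty and is the closure of its interior.
\end{assumption}

If $\X$ spans $\R^d$, the conditions on $\X$ are a choice of coordinates. A $2$-approximate barycentric spanner can be found with $O(d^2\log d)$ argmax calls \cite{awerbuch}, and in that basis $L=2\sqrt d$. Some regularity of a compact $\Theta$ is needed because the posterior ignores null sets. It is implicit in the Laplace approximation of \cite{li}.

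\paragraph{Computational model.}
An argmax oracle for $\X$ or $\Z$ maps a vector $g$ to an arm maximizing the inner product with $g$, breaking ties in a fixed way. A \emph{one-call rule} learns about the arm sets only through these oracles, makes at most one call per round, and pulls only basis vectors and arms returned by the oracle for $\X$. A \emph{step} is one oracle call or one elementary operation on real numbers. Every sampling rule begins by pulling $e_1,\dots,e_d$, so that the posterior below is defined for $t\ge d$.

\paragraph{Notation.}
We write $\|u\|_A^2=u^\top Au$, $\langle A,W\rangle=\operatorname{tr}(AW)$ and $a^+=\max\{a,0\}$. A nonnegative measure $\mu$ on $\X$ has mass $|\mu|$ and matrix $A(\mu)=\sum_x\mu_xxx^\top$. The probability measures, or designs, form $\triangle_\X$, and $\lambda^0$ is uniform on $e_1,\dots,e_d$. Let $V_t=\sum_{s\le t}x_sx_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s$. The posterior $\pi_t$ is $\mathcal N(\hat\theta_t,V_t^{-1})$ conditioned on $\Theta$. Thus $\pi_t(\Alt)$ is the probability that a posterior draw recommends the wrong arm.

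\section{Motivating Our Approach}

The optimal exponent is the value of a game between designs and alternatives:
\[
\tau^*=\max_{\lambda\in\triangle_\X}F(A(\lambda)),\qquad F(A)=\inf_{\theta\in\Alt}\tfrac12\|\theta-\theta_*\|_A^2 .
\]
We measure a sampling rule by its \emph{shortfall} $D_T$, defined by
\[
\pi_T(\Alt)=\exp(-T\tau^*+D_T).
\]
The guarantees of \cite{li,kone} say that $D_T=o(T)$. For uniform bounds, fix $d,L,B$ and $r>0$. Let $\cI_K$ be the class of instances with $\Theta=\R^d$, $|\X|,|\Z|\le K$, $\|\theta_*\|\le B$, and Euclidean distance at least $r$ from $\theta_*$ to $\Alt$. Set
\[
\Psi(T,K)=\sqrt T+\min\{T,K\}^{(d-3)/(d-1)} .
\]
Our first result, proved in Appendix~\ref{app:lower}, shows how small the shortfall can be.

\begin{theorem}\label{thm:lower}
(a) Fix any instance with $\Theta=\R^d$. There are $c,T_0>0$ such that every sampling rule satisfies $\E D_T^+\ge c\sqrt T$ for $T\ge T_0$ and, almost surely,
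\[
\limsup_{T\to\infty}\frac{D_T}{\sqrt{T\log\log T}}\ge c,\qquad \liminf_{T\to\infty}\frac{D_T}{\sqrt{T\log\log T}}>-\infty .
\]
(b) Let $L\ge2$, $B\ge1$ and $r\le1/2$. There are $c,T_0>0$, depending only on $d$, such that every one-call rule satisfies
\[
\sup_{\cI_K}\E D_T^+\ge c\,\Psi(T,K)\qquad\text{for all }T\ge T_0,\ K\ge d .
\]
This holds even if $\X=\Z$ and the rule is randomized and knows $\theta_*$, $T$ and $K$.
\end{theorem}

The second term of $\Psi$ has a geometric source. An arm that protrudes by $\eps$ from a finely sampled sphere is returned only for queries within angle $O(\sqrt\eps)$ of it. Finding it takes about $\eps^{-(d-1)/2}$ calls, and each round until then loses order $\eps$.

To match the bound, we must solve the game to accuracy $\eps$ in $O(\eps^{-(d-1)/2})$ steps, and in fewer when $K$ is small, without storing the arms that we meet. We do this in two parts. First, a best response of either player is a closest exit from a polyhedron, and one argmax call tests membership in that polyhedron. Second, a cutting-plane method halves the error of the design with a bounded number of best responses. Accurate best responses are expensive, so the last few halvings dominate the cost and no logarithm is lost.

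\section{Best Arm Identification With One Call per Round}

\begin{algorithm}[!ht]
\caption{Pure Exploration with One Call (PEOC)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\nu_0=\nu_1=\lambda^0$.
\FOR{epochs $k=0,1,2,\dots$}
\STATE \emph{Sweep.} Pull the sequence $e_1,\dots,e_d$ a total of $2^k$ times.
\STATE \emph{Track.} For $4^k$ rounds, pull an $x$ in the support of $\nu_k$ that minimizes $n_x/\nu_{k,x}$, where $n_x$ counts the pulls of $x$ in this tracking phase.
\STATE \emph{Plan} (for $k\ge1$, one step in each even round of the epoch). Compute the least squares estimate $\tilde\theta_{k-1}$ from epoch $k-1$ alone. Run $\textsf{DESIGN}(\tilde\theta_{k-1},\eps)$ for $\eps=1,\frac12,\frac14,\dots$ until the epoch ends. Let $\nu_{k+1}$ be the last completed output, or $\lambda^0$ if there is none.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} plays one design while computing the next. It does not know $T$, $K$, $B$ or $r$, and the posterior $\pi_t$ uses all of its data. We now describe the subroutines. Their cost is measured by
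\[
N(\eps)=\min\bigl\{\eps^{-\gamma},\ K^{1-1/(4\gamma)}\eps^{-1/4}\bigr\},\qquad \gamma=\frac{d-1}2 .
\]

\paragraph{Best responses as exits from a polyhedron.}
Let $P=\{g:\phi^\top g\le1\text{ for all }\phi\in\Phi\}$, where $|\Phi|\le K$. Call $g$ an \emph{exit} if $\phi^\top g\ge1$ for some $\phi\in\Phi$. The least norm of an exit is $\rho=1/\max_\phi\|\phi\|$. A \emph{probe} at $g$ reports either ``in'', which implies $g\in P$, or ``out'', which implies that $g$ is an exit. We use two such polyhedra, each with a known exit $g_0$.

\begin{itemize}
\item \emph{Arms.} Given $W=HH^\top\succ0$, take $\Phi=H^\top\X$. A probe calls the oracle for $\X$ at $Hg$ and reports ``out'' if the answer $x$ has $x^\top Hg\ge1$. In that case $\|x\|_W\ge1/\|g\|$. Also $\max_x\|x\|_W=1/\rho$. If $W_{ii}$ is the largest diagonal entry, then $g_0=H^\top e_i/W_{ii}$ is an exit with $\|g_0\|\le L\sqrt d\,\rho$.
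\item \emph{Alternatives, for $\Theta=\R^d$.} Given $A^{-1}=HH^\top\succ0$ and a vector $\theta$ with unique best arm $z$, take $\Phi=\{H^\top(z'-z)/\theta^\top(z-z'):z'\ne z\}$. A probe reports ``out'' if the oracle for $\Z$ at $\theta+Hg$ does not return $z$. The exits are the $g$ with $\theta+Hg\in\Theta_z^c$, and $\|Hg\|_A=\|g\|$. We take $g_0=-H^{-1}\theta$.
\end{itemize}

\paragraph{Searching for a close exit.}
Tile the facets of $[-1,1]^d$ by cubes of side $2^{-i}/d$, called \emph{cells of depth $i$}. Each has $2^{d-1}$ children of depth $i+1$. The \emph{corners} of a cell are its vertices scaled to unit length. Put $\eta_i=4^{-i}$.

A \emph{scan} with radius $s$ and depth $j$ goes through the cells in depth-first order, starting from those of depth $0$. At a cell of depth $i$, it probes $s(1+\eta_i)\zeta$ for every corner $\zeta$. If all probes report ``in'', the cell is \emph{cleared} and its children are skipped. Otherwise the scan visits the children if $i<j$, and \emph{fails}, returning the exit it found, if $i=j$. A scan that never fails \emph{passes}.

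The routine $\textsf{EXIT}(\eps)$ starts from $g=g_0$. At level $j=0,1,\dots$, it repeats the scan with radius $\|g\|/(1+\eta_j)^2$ and depth $j$ until one passes, replacing $g$ by the returned exit after each failure. It outputs $g$ after the first level with $\eta_j\le\eps/3$.

\begin{lemma}\label{lem:exit}
For $\eps\le1$, $\textsf{EXIT}(\eps)$ returns an exit of norm at most $(1+\eps)\rho$. It stores $O(d^2)$ numbers and takes at most $C\bigl(N(\eps)+\log(\|g_0\|/\rho)\bigr)$ steps, where $C$ depends only on $d$.
\end{lemma}

\paragraph{The game solved by the planner.}
Given $\theta$, let $z$ be the oracle's best arm for it. If $\Theta=\R^d$, put $U=(\Theta_z^c-\theta)/\|\theta\|$, which contains the unit vector $-\theta/\|\theta\|$. If $\Theta$ is compact, take the points $\theta'$ of $\Theta\cap\eps\mathbb Z^d\cap[-1/\eps,1/\eps]^d$ at which the oracle does not return $z$. Let $U$ consist of the vectors $\theta'-\theta$, all divided by the norm of the first one. If there are none, \textsf{DESIGN} returns $\lambda^0$.

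The planner seeks a design that nearly attains $v=\max_\lambda\inf_{u\in U}\|u\|_{A(\lambda)}^2\le L^2$. It works with pairs $q=(A,W)$ of symmetric matrices, which form a Euclidean space of dimension $n=d(d+1)$. Put
\[
R=3dL^2,\qquad \Lambda=20(n+1)L^2,\qquad \cB=\{(A,W):(\eps/d)I\preceq A\preceq RI,\ 0\preceq W\preceq RI\}.
\]
An \emph{$\eta$-response} at an interior point $q$ of $\cB$ is a pair $(x,u)\in\X\times U$ such that
\[
\|x\|_W^2\ge\max_{x'\in\X}\|x'\|_W^2-\eta,\qquad \|u\|_A^2\le\inf_{u'\in U}\|u'\|_A^2+\eta .
\]
Two runs of $\textsf{EXIT}(\eta/(3RL^2))$ provide one. For compact $\Theta$, we instead find $u$ by a pass over the grid. A response defines the affine function
\begin{equation}\label{eq:ell}
\ell_q(A',W')=\|u\|_{A'}^2-\|x\|_{W'}^2+\bigl(\langle A,W'\rangle-\|u\|_A^2\bigr)+\bigl(\|x\|_W^2-\langle A',W\rangle\bigr),
\end{equation}
which vanishes at $q$.

\paragraph{Cuts.}
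The planner keeps a simplex $\Sigma$ with vertices $p_0,\dots,p_n$ and barycentric coordinate functions $f_0,\dots,f_n$. Each $f_j$ carries a nonnegative measure $\mu_j$ on $\X$. The work proceeds in stages with accuracy $\eta$, and a superscript $\circ$ marks the state at the start of the stage. The \emph{cut} at a point $q$ is the pair $(h,\mu)$ given by the first case that applies.
\begin{enumerate}
\item If $q$ is not interior to $\cB$, then $\mu=0$, and $h$ is a nonconstant affine function with $h\ge0$ on $\cB$ and $h(q)\le0$. A failed Cholesky factorization supplies it.
\item If $f_j^\circ(q)<0$ for some $j$, then $(h,\mu)=(f_j^\circ,\mu_j^\circ)$.
\item Otherwise $(h,\mu)=(\ell_q+5L^2\eta,\ \delta_x)$ for an $\eta$-response $(x,u)$, where $\delta_x$ is the unit mass at $x$.
\end{enumerate}
The cut is \emph{usable} if $\max_\Sigma h>0$ and $\max_\Sigma h\ge4(n+1)h(q)$. Cuts are taken at the \emph{test points} $q_i=(1-\sigma)\bar p+\sigma p_i$, where $\bar p$ is the centroid of $\Sigma$ and $\sigma=1/(4n(n+1))$.

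\begin{algorithm}[!ht]
\caption{$\textsf{DESIGN}(\theta,\eps)$}\label{alg:design}
\begin{algorithmic}[1]
\STATE Let $\Sigma$ be a fixed simplex containing all pairs with $0\preceq A,W\preceq RI$. Set all $\mu_j=0$.
\FOR{stages $\eta=1,\frac12,\dots,\eps$}
\WHILE{some test point has a usable cut $(h,\mu)$}
\STATE Let $j_*$ maximize $h(p_j)$, and put $s=1/(4n^2h(p_{j_*}))$.
\STATE Multiply each pair $(f_j,\mu_j)$ by $1-sh(p_j)$, then add $s(h,\mu)$ to pair $j_*$.
\STATE Set $\Sigma=\{f_0,\dots,f_n\ge0\}$.
\ENDWHILE
\ENDFOR
\STATE With $(h,\mu)$ the last cut examined, normalize $\mu+\sum_j(\Lambda\eps-h(p_j))\mu_j$ to a design $\bar\mu$.
\RETURN $\nu=(\bar\mu+2d\Lambda\eps\lambda^0)/(1+2d\Lambda\eps)$.
\end{algorithmic}
\end{algorithm}

Whenever a measure is formed, Carath\'eodory elimination reduces its support to at most $d(d+1)/2+1\le d^2$ arms while preserving $|\mu|$ and $A(\mu)$.

\begin{lemma}\label{lem:design}
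Let $U$ contain a unit vector. Each stage of Algorithm~\ref{alg:design} makes at most $C$ updates, and the output satisfies $\inf_{u\in U}\|u\|_{A(\nu)}^2\ge v-C\eps$. Here $C$ depends only on $d$ and $L$.
\end{lemma}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:arms} and \ref{as:theta}, PEOC makes at most one oracle call and $O(d^2)$ operations per round, and stores $O(d^5)$ numbers. It has the following guarantees.
\begin{enumerate}
\item[(a)] Almost surely, $\lim_{T\to\infty}-\frac1T\log\pi_T(\Alt)=\tau^*$.
\item[(b)] On every instance with $\Theta=\R^d$, almost surely $|D_T|=O(\sqrt{T\log\log T})$.
\item[(c)] There is $C=C(d,L,B,r)$ such that, for all $K$ and all $T\ge d$,
\[
\sup_{\cI_K}\E D_T^+\le C\Bigl(\sqrt T+\min\{T,K\}^{(d-3)/(d-1)}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (a) is the conclusion of \cite{li}, now at every horizon, at one call per round, and also for $\Theta=\R^d$. Parts (b) and (c) match Theorem~\ref{thm:lower}. In particular, over arm sets of arbitrary size, the minimax order of $\E D_T^+/T$ is $T^{-1/2}$ for $d\le5$ and $T^{-2/(d-1)}$ for $d\ge6$. The full proof is in Appendix~\ref{app:main}.

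\begin{proof}[Proof sketch]
Take $\Theta=\R^d$. By Lemmas~\ref{lem:exit} and \ref{lem:design}, the planner reaches accuracy $O(N^{-1}(t))$ in about $t$ rounds. The game depends on $\theta_*$ only through the gaps of the arms, and these are known to \emph{relative} error of order $t^{-1/2}$ once a design within a constant factor of optimal has been played. Summing both errors over the rounds gives $\Psi(T,K)$. The sweeps add order $\sqrt T\,I$ to $V_T$, which limits the effect of noise on the posterior to order $\sqrt T$.
\end{proof}

\paragraph{Stopping times.}
Let $\Theta=\R^d$ and $\delta\in(0,1)$, and put
\[
b(t,\delta)^2=(1+\kappa)\bigl(2\log(1/\delta)+d\log(1+tL^2/\kappa)\bigr),\qquad \kappa=1/\log(e/\delta).
\]
At each perfect square $t\ge d$, freeze the data and compute $\hat\theta_t$ and its best arm $\hat z_t$. Then run $\textsf{EXIT}(1/t)$ for the alternatives with $(\theta,A)=(\hat\theta_t,V_t)$. This job gets one step in each odd round and is abandoned at the next square. If it returns $g$ with $\|g\|>(1+1/t)b(t,\delta)$, stop and recommend $\hat z_t$. Call the stopping round $\tau_\delta$.

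\begin{theorem}\label{thm:stop}
With this stopping rule, PEOC keeps the costs in Theorem~\ref{thm:main}. On every instance with $\Theta=\R^d$, it errs with probability at most $\delta$, and
\[
\limsup_{\delta\to0}\frac{\E\tau_\delta}{\log(1/\delta)}\le\frac1{\tau^*}.
\]
\end{theorem}

Every $\delta$-correct algorithm has $\E\tau_\delta\ge\log(1/(2.4\delta))/\tau^*$ \cite{garivier,fiez}, so the constant is optimal. The total number of oracle calls is at most $\tau_\delta$.

\paragraph{Remark: Dependence on the dimension.}
The cost per round and the memory are polynomial in $d$, but we make no such claim for the constant in Theorem~\ref{thm:main}(c). By Theorem~\ref{thm:lower}(b), any one-call rule needs order $\eps^{-(d-1)/2}$ rounds, in the worst case, to come within $\eps$ of the exponent.

\section{Related Work}

\paragraph{Pure Exploration Linear Bandits.}
The problem is due to Soare et al.\ \cite{soare}, and its transductive form to Fiez et al.\ \cite{fiez}. Asymptotically optimal methods that work with lists of arms include \cite{degenne,jedra,wang}; see also the self-play method of \cite{liu}. Our outer loop combines forced exploration, tracking and rare design updates, as in the lazy Track-and-Stop of Jedra and Prouti\`ere \cite{jedra}, which builds on \cite{garivier}.

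\paragraph{Posterior Sampling Methods.}
The posterior exponent as a criterion comes from Russo \cite{russo}. The closest works to ours are PEPS \cite{li} and PSIPS \cite{kone}. The question of a projection-free optimal stopping rule, raised in \cite{li}, was first answered in \cite{kone} for bounded convex $\Theta$. Theorem~\ref{thm:stop} treats $\Theta=\R^d$ and reduces the dependence of the oracle cost on $\delta$ exponentially. PSIPS also covers Pareto set identification, and \cite{konej} extends the approach to Markov decision processes. We treat neither problem.

\paragraph{Oracle Based Approaches.}
Katz-Samuels et al.\ \cite{katz} use an argmax oracle to obtain near-optimal sample complexity for combinatorial bandits, without the exact constant. Tzeng et al.\ \cite{tzeng} obtain the exact constant in polynomial time under combinatorial semi-bandit feedback, where the information matrix is diagonal.

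\paragraph{Convex Optimization and Geometry.}
The functions \eqref{eq:ell} come from the decomposition of bilinear games by Cox, Juditsky and Nemirovski \cite{cox}, who recover strategies from accuracy certificates \cite{nor}. Our update is a shallow-cut form of the simplex method of Yamnitsky and Levin \cite{yamnitsky}, and the test points follow the rounding procedure in \cite{gls}. What we add is a schedule for inexact responses under which each halving of the error takes a bounded number of cuts. The exponent $(d-1)/2$ is classical in the approximation of convex bodies \cite{dudley,bronshtein}.

\section{Conclusion}

One argmax call per round suffices for the optimal posterior exponent and for the optimal asymptotic sample complexity. For $\Theta=\R^d$ and fixed $d$, the minimax shortfall at this cost has order $\Psi(T,K)$. For compact $\Theta$ we prove convergence but no rate. As in \cite{li}, Theorem~\ref{thm:main} concerns the posterior error, not the frequentist error at a fixed budget. Our results assume exact real arithmetic, and we have not tested the algorithm empirically.

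\appendix

\section{Notations and general description}

Appendix~\ref{app:lower} proves the lower bounds, Appendix~\ref{app:main} the main theorem, and Appendix~\ref{app:stop} the stopping guarantee. Appendix~\ref{app:tech} contains three technical lemmas. The letters $c,C$ denote positive constants that may change between lines.

\paragraph{The function $F$.}
As an infimum of monotone linear functions, $F$ is monotone, positively homogeneous and superadditive on positive semidefinite matrices. Also $F(V_t)\le t\tau^*$. When $\Theta=\R^d$, put $\phi_z=(z_*-z)/\theta_*^\top(z_*-z)$ for $z\ne z_*$. Then $\Alt$ is the union of the halfspaces $\{\phi_z^\top\theta\le0\}$, and
\begin{equation}\label{eq:F}
F(A)=\min_{z\ne z_*}\frac1{2\|\phi_z\|_{A^{-1}}^2}\qquad(A\succ0).
\end{equation}
On $\cI_K$ we have $F(I)\ge r^2/2$ and $0\in\Alt$. Hence $r\le B$ and $r^2/(2d)\le\tau^*\le L^2B^2/2$.

\paragraph{The noise.}
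Let
\[
S_t=\sum_{s\le t}x_s\xi_s,\qquad \beta_t=\|\hat\theta_t-\theta_*\|_{V_t}=\|S_t\|_{V_t^{-1}},\qquad \hat\rho_t=\inf_{\theta\in\Alt}\|\theta-\hat\theta_t\|_{V_t}.
\]
For fixed $u$, the martingale $u^\top S_t$ has conditionally Gaussian increments of bounded variance, and predictable variation $\|u\|_{V_t}^2$. It is sub-Gaussian with variance proxy $L^2\|u\|^2t$. By Brownian embedding, it obeys the law of the iterated logarithm whenever its variation diverges. In particular, $\|S_t\|=O(\sqrt{t\log\log t})$ almost surely.

By \cite[Theorem 1]{abbasi}, for any $\kappa>0$, with probability at least $1-\delta$ we have $\|S_t\|^2_{(V_t+\kappa I)^{-1}}\le2\log(1/\delta)+\log\det(I+V_t/\kappa)$ for all $t$. Since $V_t\succeq I$ for $t\ge d$, on this event
\begin{equation}\label{eq:beta}
\beta_t^2\le(1+\kappa)\bigl(2\log(1/\delta)+d\log(1+tL^2/\kappa)\bigr)\qquad\text{for all }t\ge d.
\end{equation}
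Thus $\beta_t^2=O(\log t)$ both almost surely and in expectation.

\paragraph{The cost function.}
The second term of $N(\eps)$ is a weighted geometric mean of $K$ and $\eps^{-\gamma}$. For $\eps\le1$ we therefore have
\begin{equation}\label{eq:N}
N(\eps)\ge\min\{\eps^{-\gamma},K\},\qquad N(\eps)\ge\eps^{-1/4},\qquad 2^{1/4}\le N(\eps/2)/N(\eps)\le2^\gamma .
\end{equation}
So a sum of $N$ over dyadic scales is at most a constant times its largest term. The inverse of $N$ is $\omega(t)=\min\{t^{-1/\gamma},K^{4-1/\gamma}t^{-4}\}$. It satisfies $\omega(t/C)\le C^4\omega(t)$ for $C\ge1$, and
\begin{equation}\label{eq:sum}
\sum_{j=0}^k4^j\omega(4^j)\le C\,\Psi(4^k,K).
\end{equation}
Indeed, if $\gamma\le2$, the $j$th term is at most $2^j$. If $\gamma>2$, then $t\omega(t)$ equals $t^{1-1/\gamma}$ for $t\le K$ and $K^{1-1/\gamma}(K/t)^3$ for $t\ge K$. Both parts sum geometrically, and $1-1/\gamma=(d-3)/(d-1)$.

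\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $Q$ be a probability measure on $\Alt-\theta_*$ with finite second moments and mean $\bar u$. Then
\[
\tfrac12\hat\rho_t^2\le\tfrac12\E_Q\|u-V_t^{-1}S_t\|_{V_t}^2=\tfrac12\E_Q\|u\|_{V_t}^2-\bar u^\top S_t+\tfrac12\beta_t^2 .
\]
Also $\hat\rho_t\le\sqrt{2t\tau^*}+\beta_t$. Lemma~\ref{lem:tail} now gives, for every sampling rule,
\begin{equation}\label{eq:low}
D_t\ge t\tau^*-\tfrac12\E_Q\|u\|_{V_t}^2+\bar u^\top S_t-\beta_t^2-C\log t,
\end{equation}
where $C$ depends only on an upper bound for $\tau^*$.

\begin{proof}[Proof of (a)]
Constants here depend on the instance but not on the rule. By the minimax theorem, there are finitely supported measures $Q_m$ on $\Alt-\theta_*$ with $\max_x\E_{Q_m}(x^\top u)^2\le2\tau^*+1/m$. They are tight because $\X$ contains the basis. The set $\Alt$ is closed, so a weak limit $Q$ lives on $\Alt-\theta_*$, and by Fatou's lemma $\max_x\E_Q(x^\top u)^2\le2\tau^*$. With $M_t=\bar u^\top S_t$, inequality \eqref{eq:low} becomes
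\begin{equation}\label{eq:low1}
D_t\ge M_t-\beta_t^2-C\log t .
\end{equation}
This proves the statement about the limit inferior.

Next we show that a rule cannot make the variation of $M_t$ small without a linear loss. Put $b=L\|\theta_*\|$, $\eta=\tau^*/(4b)$ and $a=\tau^*/(2b^2)\le1/4$. Since $\Alt$ is a cone, $u'=(1-a)u-a\theta_*$ also lies in $\Alt-\theta_*$. On the event $\mathcal H_t=\{\|\bar u\|_{V_t}^2\le\eta^2t\}$,
\[
\E_Q\|u'\|_{V_t}^2\le t\bigl(2(1-a)\tau^*+2a\eta b+a^2b^2\bigr)=t(2-a)\tau^* .
\]
Applying \eqref{eq:low} to the law of $u'$ gives
\begin{equation}\label{eq:low2}
D_t\ge a\tau^*t/2-C\|S_t\|-\beta_t^2-C\log t\qquad\text{on }\mathcal H_t .
\end{equation}

If $\mathcal H_t$ occurs infinitely often, then $\limsup D_t/t>0$. Otherwise the variation of $M_t$ eventually exceeds $\eta^2t$. The law of the iterated logarithm and \eqref{eq:low1} then give $\limsup D_t/\sqrt{t\log\log t}\ge\eta$.

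For the expectation, if $\mathbb P(\mathcal H_T)\ge1/2$, then \eqref{eq:low2} gives $\E D_T^+\ge cT-C\sqrt T$. Otherwise $\E M_T^2\ge\eta^2T/2$, while $\E M_T^4\le CT^2$. H\"older's inequality yields
\[
2\,\E M_T^+=\E|M_T|\ge(\E M_T^2)^{3/2}/(\E M_T^4)^{1/2}\ge c\sqrt T,
\]
and \eqref{eq:low1} finishes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Constants here depend only on $d$. Part (a), with $\X=\Z=\{e_1,\dots,e_d\}$ and $\theta_*=e_1$, gives the term $\sqrt T$. For the other term we may assume that $d\ge6$ and that $K$ exceeds any given constant.

\emph{The instances.} Put $m=\sqrt{d-1}$, $h=1+m$, $\tau_0=1/(2h^2)$ and $A_0=h^{-1}\operatorname{diag}(1,1/m,\dots,1/m)$. The matrix $A_0$ has trace one. Let $O$ be a Haar orthogonal matrix. Let $v_i$ be the unit vector parallel to $A_0^{1/2}Oe_i$ whose first coordinate is nonpositive. Then $A_0$ is a convex combination of the $v_iv_i^\top$, with weights $\|A_0^{1/2}Oe_i\|^2$.

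Choose $\kappa>0$ so that, with probability at least $1/2$, every $v_i$ has first coordinate at most $-\kappa$, and condition on this event. Each $v_i$ then has a bounded density on the sphere. Let $\eps\in(0,1)$ be small enough that
\begin{equation}\label{eq:kappa}
(1+\eps)\sqrt{1-\kappa^2}\le1-\eps/2 .
\end{equation}
Let $\mathcal M$ be a set of $O(\eps^{-\gamma})$ unit vectors with nonpositive first coordinate. Choose it to contain $\pm e_2,\dots,\pm e_d$, a $\sqrt\eps$-net of this closed hemisphere, and a $\sqrt\eps$-net of its equator. Take
\[
\theta_*=e_1,\qquad \X=\Z=\{e_1\}\cup\mathcal M\cup\{(1+\eps)v_1,\dots,(1+\eps)v_d\}.
\]
Call the last $d$ arms \emph{hidden}, and break ties against them.

\emph{The loss from other arms.} Write $z=(z_1,z_\perp)$. Every arm $z\ne e_1$ has $z_1\le0$ and $\|z_\perp\|\le1$, so $\phi_z=(1,w)$ with $\|w\|\le1$. By \eqref{eq:F}, the distance from $\theta_*$ to $\Alt$ is at least $1/\sqrt2$. Also $\|\phi_z\|_{A_0^{-1}}^2\le h+hm=h^2$. A design on the hidden arms therefore gives $\tau^*\ge(1+\eps)^2\tau_0$.

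Let $Q$ be uniform on the vectors $u=-(e_1\pm me_i)/h$ for $2\le i\le d$. Under $\theta_*+u$ the arm $\mp e_i$ ties with $e_1$, so $\theta_*+u\in\Alt$. Moreover $\E_Q uu^\top=I/h^2$. By \eqref{eq:low},
\begin{equation}\label{eq:visible}
\E D_T\ge\tau_0\,\E\sum_{t\le T}\bigl((1+\eps)^2-\|x_t\|^2\bigr)-C\log T .
\end{equation}
Every summand is nonnegative, and it is at least $2\eps$ when $x_t$ is not hidden.

\emph{Hidden arms are hard to find.} Fix a unit query $g$. If $g_1>0$, the equatorial net has an arm of value at least $(1-\eps/2)\|g_\perp\|$. By \eqref{eq:kappa}, no hidden arm beats it. If $g_1\le0$, some arm in $\mathcal M$ has value at least $1-\eps/2$. A hidden arm is then returned only if $g^\top v_i>1-3\eps/2$, that is, $\|g-v_i\|^2<3\eps$. So any fixed query returns a hidden arm with probability at most $C\eps^\gamma$ over $O$.

Set $t_0=\min\{T,\lfloor c_2K\rfloor\}$ and $\eps^\gamma=c_1/t_0$. First choose $c_1$ so that \eqref{eq:kappa} holds and $C\eps^\gamma t_0\le1/2$. Then choose $c_2$ so that there are at most $K$ arms. Run the rule on the arm set without the hidden arms. Its queries are independent of $O$, so with probability at least $1/2$ none of the first $t_0$ would have returned a hidden arm. On that event the true run is identical for $t_0$ rounds and pulls no hidden arm in them.

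Averaging \eqref{eq:visible} over $O$ shows that some instance in $\cI_K$ has
\[
\E D_T\ge\tau_0\eps t_0-C\log T\ge c\min\{T,K\}^{1-1/\gamma}-C\log T .
\]
Averaging this bound with the bound $c\sqrt T$ proves the claim for large $T$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Guarantees on the exit search}

\begin{proof}[Proof of Lemma~\ref{lem:exit}]
A cell of depth $i$ has diameter at most $2^{-i}$. Radial projection from the boundary of the cube to the unit sphere is $1$-Lipschitz and has a Lipschitz inverse.

\emph{A pass implies $\rho\ge s$.} Let $w$ be a unit vector in the cone over a cleared cell of depth $i$. Write $w=\sum_\zeta\alpha_\zeta\zeta$ over the corners, with $\alpha_\zeta\ge0$. We have $\zeta^\top w\ge1-\eta_i/2\ge1/(1+\eta_i)$. Taking inner products with $w$ gives $\sum_\zeta\alpha_\zeta\le1+\eta_i$. Thus $sw$ is a convex combination of $0$ and the probed points, and so lies in $P$. After a pass, the cleared cells cover all directions, and hence $\rho\ge s$.

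\emph{The number of scans.} Level $j$ therefore ends with $\|g\|\le(1+\eta_j)^2\rho$, which gives the stated accuracy. Each failure divides $\|g\|$ by $1+\eta_j$, and always $\|g\|\ge\rho$. Level $0$ thus has at most $\log_2(\|g_0\|/\rho)$ failures, and each of its scans has constant cost. Level $j\ge1$ starts with $\|g\|\le(1+4\eta_j)^2\rho\le(1+\eta_j)^8\rho$. It has at most nine scans, each with $s\le(1+\eta_j)^6\rho$.

\emph{The cost of a scan at level $j\ge1$.} Suppose a visited cell of depth $i\le j$ is not cleared. Then $s(1+\eta_i)\phi^\top\zeta\ge1$ for some corner $\zeta$ and some $\phi\in\Phi$. Since $\|\phi\|\le1/\rho$,
\[
\zeta^\top\phi/\|\phi\|\ge(1+\eta_i)^{-7}\ge1-7\eta_i .
\]
So $\zeta$ is within $4\cdot2^{-i}$ of $\phi/\|\phi\|$. For each $\phi$, only $C$ cells of depth $i$ have such a corner. There are $C\eta_i^{-\gamma}$ cells of depth $i$ in all. Hence at most $C\min\{K,\eta_i^{-\gamma}\}\le CN(\eta_i)$ visited cells of that depth are not cleared.

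Every visited cell has depth $0$ or is a child of such a cell. By \eqref{eq:N}, the scan costs $CN(\eta_j)$, and all levels $j\ge1$ together cost $CN(\eps)$. A cell is specified by its facet, its depth and $d-1$ integer coordinates. These determine its parent and its next sibling, so the search needs no stack.
\end{proof}

\subsection{Guarantee on saddle-point convergence}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
\emph{Step 1: an update shrinks the simplex.} We have $h=\sum_jh(p_j)f_j$, so the new $f_j$ still sum to $1$. The multipliers $1-sh(p_j)$ are positive, and the $n$ functions with $j\ne j_*$ are only rescaled. The new functions are therefore the barycentric coordinates of a simplex. Its volume is the old volume divided by $\prod_{j\ne j_*}(1-sh(p_j))$, and it contains $\Sigma\cap\{h\ge0\}$.

For this step, scale $h$ so that $h(p_{j_*})=1$ and $s=1/(4n^2)$. Let $m=h(\bar p)$, and let $q_i$ be the test point of the cut. If $m>0$, then $h(p_i)\ge(n+1)m-n\ge m-n$. Usability then gives
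\[
\frac1{4(n+1)}\ge h(q_i)\ge m-\sigma n .
\]
In all cases, then, $m\le1/(2(n+1))$. This means that $\sum_{j\ne j_*}h(p_j)\le-1/2$, with every term at most $1$.

The logarithm of the product is concave and decreasing in these $n$ terms. It is therefore least when $n-1$ of them equal $1$ and the last equals $-(n-1/2)$. Its value there is
\[
(n-1)\log(1-s)+\log\bigl(1+s(n-\tfrac12)\bigr)\ge\frac s2-s^2n^2=\frac1{16n^2}.
\]
Each update thus multiplies $\vol\Sigma$ by at most $e^{-1/(16n^2)}$.

\emph{Step 2: two inequalities for responses.} Let $\lambda^*$ attain $v$, and put $A^*=A((1-\eps)\lambda^*+\eps\lambda^0)$. Let $\cW=\operatorname{conv}\{uu^\top:u\in U\}$. By the minimax theorem, some $W^*\in\cW$ has $\max_x\|x\|_{W^*}^2\le v+\eps$. Then $\operatorname{tr}W^*\le2dL^2$, so $q^*=(A^*,W^*)\in\cB$.

Evaluate \eqref{eq:ell} at $(A^*,W')$ with $W'\in\cW$. Both brackets are at least $-\eta$, and $\|u\|_{A^*}^2\ge v-L^2\eps$. As $\eps\le\eta$ and $L\ge1$, every cut of type 3 satisfies
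\begin{equation}\label{eq:valid}
h(A^*,W')\ge v-\|x\|_{W'}^2+2\eta,\qquad\text{and in particular}\quad h(q^*)\ge\eta .
\end{equation}
By induction, cuts of all three types are nonnegative at $q^*$, and $q^*\in\Sigma$ throughout.

Next let $(x,u)$ be an $\eta$-response at $q=(A,W)$, and let $(x',u')$ be an $\eta'$-response at $q'=(A',W')$. The bilinear terms in \eqref{eq:ell} cancel, leaving
\begin{align}
\ell_q(q')+\ell_{q'}(q)&=\bigl(\|u'\|_A^2-\|u\|_A^2\bigr)+\bigl(\|x\|_W^2-\|x'\|_W^2\bigr)\notag\\
&\quad+\bigl(\|u\|_{A'}^2-\|u'\|_{A'}^2\bigr)+\bigl(\|x'\|_{W'}^2-\|x\|_{W'}^2\bigr)\ \ge\ -2\eta-2\eta'.\label{eq:mono}
\end{align}

\emph{Step 3: each stage is short.} We show by induction that stage $\eta$ ends after at most $C$ updates, and that its final $n+1$ cuts have type 3. A cut of type 3 equals $5L^2\eta$ at its test point. Since the final cuts are not usable, they then satisfy
\begin{equation}\label{eq:flat}
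\max_\Sigma h\le\Lambda\eta .
\end{equation}

We first find a convex set $E\subset\cB\cap\Sigma^\circ$ with $\vol E\ge c\vol\Sigma^\circ$, on which every type 3 cut of the stage is at least $-C_1\eta$. In the first stage, take $E=\cB$. It contains the unit ball around $(2I,2I)$, and \eqref{eq:ell} is at least $-RL^2-(R+1)-dR^2$ on it.

In a later stage, let $E$ be the convex hull of the final test points $q_i$ of the previous stage. These lie in $\cB$, and $\vol E=\sigma^n\vol\Sigma^\circ$. A type 3 cut is taken only at a point $q\in\Sigma^\circ$, where \eqref{eq:flat} for the previous stage gives $\ell_{q_i}(q)\le2\Lambda\eta$. By \eqref{eq:mono}, $\ell_q(q_i)\ge-(2\Lambda+6)\eta$ for every $i$, and so the same bound holds on $E$.

Now put $\alpha=1/(1+C_1)$ and $E'=(1-\alpha)q^*+\alpha E\subset\cB\cap\Sigma^\circ$. By \eqref{eq:valid}, type 3 cuts are at least $(1-\alpha)\eta-\alpha C_1\eta=0$ on $E'$. Cuts of types 1 and 2 are also nonnegative there. So $E'\subset\Sigma$ throughout the stage. Since $\vol E'\ge c\,\alpha^n\vol\Sigma^\circ$, Step 1 bounds the number of updates by a constant.

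A cut of type 1 or 2 is nonconstant and nonnegative on $E'$, which has nonempty interior. Hence $\max_\Sigma h>0\ge h(q)$, and the cut is usable. The final cuts must therefore have type 3, which completes the induction.

\emph{Step 4: the output.} Call a pair $(f,\mu)$ \emph{valid} if
\[
f(A^*,W')\ge|\mu|v-\langle A(\mu),W'\rangle\qquad\text{for all }W'\in\cW\text{ with }W'\preceq RI .
\]
Validity is preserved by nonnegative combinations and by Carath\'eodory elimination. The initial pairs and the type 1 cuts are valid because $(A^*,W')\in\cB$. Type 3 cuts are valid by \eqref{eq:valid}, and type 2 cuts are earlier pairs. So every pair formed by the algorithm is valid.

Let $(h,\delta_x)$ be the last cut. By \eqref{eq:flat}, the coefficients in
\[
(h,\delta_x)+\sum_j\bigl(\Lambda\eps-h(p_j)\bigr)(f_j,\mu_j)
\]
are nonnegative. The function in this valid pair is the constant $\Lambda\eps$, and the measure has mass at least $1$. Hence $\langle A(\bar\mu),W'\rangle\ge v-\Lambda\eps$ for all $W'$ as above.

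Given $u\in U$, take $W'=(1-a)W^*+auu^\top$ with $a=1/(1+\|u\|^2)$. Its trace is at most $2dL^2+1\le R$. Since $\langle A(\bar\mu),W^*\rangle\le v+\eps$, we get $a\|u\|_{A(\bar\mu)}^2\ge av-2\Lambda\eps$. Equivalently,
\[
\|u\|_{A(\bar\mu)}^2+2\Lambda\eps\|u\|^2\ge v-2\Lambda\eps .
\]
The left side is $(1+2d\Lambda\eps)\|u\|_{A(\nu)}^2$. As $v\le L^2$, the lemma follows.
\end{proof}

\subsection{Guarantees on sampling and learning the estimate}

Let $\Delta_k=\tau^*-F(A(\nu_k))\in[0,\tau^*]$. Let $G_k$ be the sum of $x_tx_t^\top$ over epoch $k$, and put $\chi_k=\|\tilde\theta_k-\theta_*\|_{G_k}$. The arms of an epoch are determined before it begins, so $\chi_k^2$ is chi-square with $d$ degrees of freedom. By the Borel--Cantelli lemma, $\chi_k=O(\sqrt{\log k})$ almost surely. By Lemma~\ref{lem:track},
\begin{equation}\label{eq:G}
G_k\succeq2^kI+(4^k-d^2)^+A(\nu_k).
\end{equation}

A round $t\ge d$ in epoch $k$ satisfies $4^{k-1}\le t\le C4^k$. By that round, at least $2^{k-1}$ sweeps are complete and at most $d2^{k+1}$ rounds have been spent on sweeps. Let $V_t'$ be the part of $V_t$ that comes from tracking. Lemma~\ref{lem:track} and the superadditivity of $F$ give
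\begin{equation}\label{eq:V}
V_t\succeq V_t'+2^{k-1}I,\qquad 0\le t\tau^*-F(V_t')\le C2^k+\sum_{j\le k}4^j\Delta_j .
\end{equation}
So far $\Theta$ may be of either kind. For the rest of this subsection, the instance is in $\cI_K$ and constants depend only on $d,L,B,r$.

\begin{lemma}\label{lem:plugin}
If $\chi_k\le r2^{k/2}/2$, then $\Delta_{k+2}\le C\bigl(\chi_k/\sqrt{F(G_k)}+\omega(4^k)\bigr)$.
\end{lemma}

\begin{proof}
By \eqref{eq:G}, $\|\tilde\theta_k-\theta_*\|\le r/2$. So $\tilde\theta_k$ has the unique best arm $z_*$, norm at most $3B/2$, and distance at least $r/2$ from $\Alt$. Every search for an alternative in $\textsf{DESIGN}(\tilde\theta_k,\eps)$ thus starts with $\|g_0\|/\rho\le(3B/r)\sqrt{Rd/\eps}$. By Lemmas~\ref{lem:exit} and \ref{lem:design} and \eqref{eq:N}, the run takes at most
\[
C\sum_{\eta\in\{1,1/2,\dots,\eps\}}\bigl(N(\eta)+\log(2/\eps)\bigr)\le CN(\eps)
\]
steps. The same bound covers all earlier runs together.

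The planner has at least $4^k$ steps in epoch $k+1$. Its last completed accuracy $\eps$ therefore satisfies $CN(\eps/2)\ge4^k$, and so $\eps\le C\omega(4^k)$. If no run is completed, then $4^k\le C$ and the lemma is trivial.

Let $\tilde F$ be $F$ with $\tilde\theta_k$ in place of $\theta_*$, and put $a=\chi_k/\sqrt{2F(G_k)}\le1/2$. By Cauchy--Schwarz and \eqref{eq:F}, $|\phi_z^\top\tilde\theta_k-1|\le a$ for all $z\ne z_*$. In any seminorm, the distance from $\tilde\theta_k$ to $\{\phi_z^\top\theta\le0\}$ is $\phi_z^\top\tilde\theta_k$ times the distance from $\theta_*$. Hence $(1-a)^2F\le\tilde F\le(1+a)^2F$. Lemma~\ref{lem:design} now gives
\[
F(A(\nu_{k+2}))\ge\frac{(1-a)^2\tau^*-C\eps}{(1+a)^2}\ge\tau^*-4a\tau^*-C\eps .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rho}
Let $Y_t=(t\tau^*-\hat\rho_t^2/2)^+$. Then $(\E Y_t^6)^{1/6}\le C\Psi(t,K)$ for $t\ge d$. On each instance, $Y_t=O(\sqrt{t\log\log t})$ almost surely.
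\end{lemma}

\begin{proof}
Let $\mathcal E_k=\{\chi_k\le c_02^{k/2}\}$. We always have $F(G_k)\ge2^kr^2/2$ and $\omega(4^k)\le4^{-k/\gamma}$. By Lemma~\ref{lem:plugin}, we can choose constants $c_0\le r/2$ and $k_0$ such that, for $k\ge k_0$, the event $\mathcal E_{k-2}$ implies $\Delta_k\le\tau^*/2$. Take $k_0$ also large enough that $4^{k_0}\ge2d^2$. Then \eqref{eq:G} gives $F(G_k)\ge4^k\tau^*/4$ on $\mathcal E_{k-2}$. A second use of Lemma~\ref{lem:plugin} yields, for $k\ge k_0$,
\begin{equation}\label{eq:Delta}
4^k\Delta_{k+2}\le C\bigl(2^k\chi_k+4^k\omega(4^k)\bigr)+4^k\tau^*\,\mathbf 1\{\mathcal E_k^c\cup\mathcal E_{k-2}^c\}.
\end{equation}

The last term is at most $C2^k(\chi_k^2+\chi_{k-2}^2)$. By \eqref{eq:V}, \eqref{eq:sum} and Minkowski's inequality, $t\tau^*-F(V_t')$ has $L^6$ norm at most $C\Psi(t,K)$. Almost surely, the last term of \eqref{eq:Delta} eventually vanishes. For fixed $K$ we also have $\sum_k4^k\omega(4^k)<\infty$. Thus $t\tau^*-F(V_t')=O(\sqrt{t\log\log t})$ almost surely.

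It remains to pass from $F(V_t')$ to $\hat\rho_t$. For $u\in\Alt-\theta_*$ and $t$ in epoch $k$, \eqref{eq:V} gives
\[
\tfrac12\|u-V_t^{-1}S_t\|_{V_t}^2\ge F(V_t')+2^{k-2}\|u\|^2-u^\top S_t\ge F(V_t')-2^{-k}\|S_t\|^2 .
\]
The $L^6$ norm of $2^{-k}\|S_t\|^2$ is at most $C\sqrt t$. This proves the moment bound.

For the almost sure bound, use $((1+s)^+)^2\ge1+2s$ and Lemma~\ref{lem:wls}. With a constant $C'$ that depends on the instance,
\[
\tfrac12\hat\rho_t^2=\min_{z\ne z_*}\frac{\bigl((1+\phi_z^\top V_t^{-1}S_t)^+\bigr)^2}{2\|\phi_z\|_{V_t^{-1}}^2}\ge F(V_t)-C'\|S_t\| .
\]
Since $F(V_t)\ge F(V_t')$ and $\|S_t\|=O(\sqrt{t\log\log t})$, the claim follows.
\end{proof}

\subsection{Guarantees on the posterior}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Cost.} Tracking a design on at most $d^2$ arms and updating the least squares statistics take $O(d^2)$ operations. The planner adds at most one step per round. It stores $O(d^2)$ measures, each on $O(d^2)$ vectors in $\R^d$, and these dominate the memory.

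\emph{The case $\Theta=\R^d$.} Put $\rho'=\min\{\hat\rho_t,\sqrt{2t\tau^*}\}$. Lemma~\ref{lem:tail} gives $-\log\pi_t(\Alt)\ge\rho'^2/2-\rho'\sqrt d$. Therefore
\[
D_t\le Y_t+\sqrt{2dt\tau^*}.
\]
Lemma~\ref{lem:rho} proves (c). Every instance lies in $\cI_K$ for some $K,B,r$, so the lemma also bounds $D_t$ from above as required in (b). Theorem~\ref{thm:lower}(a) bounds it from below. This proves (b), and hence (a).

\emph{The compact case.} The length of a run of \textsf{DESIGN} is now bounded in terms of $\eps,d,L$. So the last completed accuracy tends to $0$ with the epoch. By \eqref{eq:G}, $\tilde\theta_k\to\theta_*$ almost surely, and its best arm is eventually $z_*$.

From then on, the grid points used by the planner lie in $\Alt$. They include all grid points in the open subset of $\operatorname{int}\Alt$ on which some arm strictly beats $z_*$. This subset is dense in the compact set $\Alt$ by Assumption~\ref{as:theta}, since it omits only finitely many hyperplanes from the interior. The grid sets therefore converge to $\Alt$ in Hausdorff distance. It follows that the planner's objective, before rescaling, converges to $2F(A(\lambda))$ uniformly in $\lambda$. The rescaling factor is bounded because $\Theta$ is. Lemma~\ref{lem:design} gives $\Delta_k\to0$, and \eqref{eq:V} gives $F(V_t)/t\to\tau^*$.

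The posterior density on $\Theta$ is proportional to
\[
\exp\bigl(-\tfrac12\|\theta-\theta_*\|_{V_t}^2+(\theta-\theta_*)^\top S_t\bigr).
\]
The second term in the exponent is $o(t)$ uniformly on $\Theta$. The functions $\|\theta-\theta_*\|_{V_t}^2/t$ share a Lipschitz constant on $\Theta$. For each $s>0$, Assumption~\ref{as:theta} and compactness give a positive lower bound on the volume of $\Alt$ within distance $s$ of any of its points. The volume of $\Theta$ within distance $s$ of $\theta_*$ is also positive.

Bound each integral above by the maximum of the integrand times the volume, and below by the integral within distance $s$ of a minimizer of $\|\theta-\theta_*\|_{V_t}$. Letting $t\to\infty$ and then $s\to0$ shows that the integrals over $\Alt$ and $\Theta$ are $e^{-F(V_t)+o(t)}$ and $e^{o(t)}$. This proves (a).
\end{proof}

\section{Proof of Theorem~\ref{thm:stop}}\label{app:stop}

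The stopping job uses only odd rounds and the planner only even ones. So the costs are unchanged, and the pulls do not depend on $\delta$. There are finitely many arm sequences of each length, and for each of them $\hat\theta_t$ is a surjective affine function of the noise. Hence $\hat\theta_t$ almost surely has a unique best arm.

\emph{Correctness.} By \eqref{eq:beta}, with probability at least $1-\delta$ we have $\beta_t\le b(t,\delta)$ for all $t\ge d$. On this event, suppose $\hat z_t\ne z_*$. Then $\theta_*\in\Theta^c_{\hat z_t}$, so the closest exit has norm $\rho\le\beta_t$. By Lemma~\ref{lem:exit}, any output has $\|g\|\le(1+1/t)b(t,\delta)$, and the job does not stop the algorithm.

\emph{Sample complexity.} Fix the instance and $a\in(0,1)$, and let sampling continue forever. Call $t\ge d$ \emph{good} if $\hat\rho_t^2\ge2(1-a)t\tau^*$ and $\|S_t\|\le t$. By Lemma~\ref{lem:rho}, Markov's inequality and the sub-Gaussian tail of $S_t$, round $t$ fails to be good with probability $O(t^{-3})$. The last such round $J$ therefore has finite mean.

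At a good square $t$ we have $\hat z_t=z_*$ and $\rho=\hat\rho_t$. Also $\|g_0\|=\|\hat\theta_t\|_{V_t}\le L\|\theta_*\|\sqrt t+t$. By Lemma~\ref{lem:exit}, the job takes $O(t^{1/4})$ steps. It is given at least $\sqrt t$, so it finishes once $t$ exceeds some deterministic $t_1$. Its output satisfies $\|g\|^2\ge2(1-a)t\tau^*$.

Let $t_\delta$ be the last $t$ with $2(1-a)t\tau^*\le(1+1/t)^2b(t,\delta)^2$. Then $t_\delta\sim\log(1/\delta)/((1-a)\tau^*)$ as $\delta\to0$. The job started at the first square above $\max\{J,t_1,t_\delta\}$ stops the algorithm, so
\[
\tau_\delta\le\bigl(\sqrt{\max\{J,t_1,t_\delta\}}+2\bigr)^2 .
\]
Take expectations, let $\delta\to0$, and then let $a\to0$. \qed

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:tail}
If $\Theta=\R^d$, then
\[
\tfrac12\bigl((\hat\rho_t-\sqrt d)^+\bigr)^2\le-\log\pi_t(\Alt)\le\tfrac12\hat\rho_t^2+\log(1+\hat\rho_t)+1 .
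\]
\end{lemma}

\begin{proof}
The set $\Alt$ misses the open $V_t$-ball of radius $\hat\rho_t$ around $\hat\theta_t$. Concentration of the norm of a standard Gaussian vector gives the first inequality. It also contains a halfspace at $V_t$-distance $\hat\rho_t$ from $\hat\theta_t$. The second inequality follows from the bound $\mathbb P(\mathcal N(0,1)\ge s)\ge e^{-s^2/2}/(\sqrt{2\pi}(1+s))$ for $s\ge0$.
\end{proof}

\begin{lemma}\label{lem:track}
After $s$ rounds of tracking a design $\nu$ on at most $d^2$ arms, $n_x\ge(s-d^2)\nu_x$ for every $x$.
\end{lemma}

\begin{proof}
Let $m$ be the current minimum of $n_x/\nu_x$ over the support. This minimum never decreases, and an arm is pulled only when it attains it. So $n_x\le m\nu_x+1$ on the support. Summing gives $m\ge s-d^2$.
\end{proof}

The last lemma is a case of the known boundedness of weighted least squares solutions \cite{stewart,bental}.

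\begin{lemma}\label{lem:wls}
Fix a finite $\X$ and $\phi\ne0$. The vector $V^{-1}\phi/\|\phi\|_{V^{-1}}^2$ is bounded over all positive definite $V=\sum_xw_xxx^\top$ with $w_x\ge0$.
\end{lemma}

\begin{proof}
For a set $J$ of $d-1$ arms, define $n_J$ by $n_J^\top g=\det(J,g)$, and put $w_J=\prod_{x\in J}w_x$. The Cauchy--Binet formula gives $\det(V)V^{-1}=\sum_Jw_Jn_Jn_J^\top$. So the vector in question is a convex combination of the finitely many vectors $n_J/(n_J^\top\phi)$ with $n_J^\top\phi\ne0$. The weights are proportional to $w_J(n_J^\top\phi)^2$.
\end{proof}

\end{document}
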